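\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cond}{Conditions}
\newtheorem*{Claim}{Claim}

\def\rR{\mathbb{R}}
\def\bW{\mathbf{W}_{1:n}}
\def\D{\mathcal{D}}
\def\Normal{\mathrm{Normal}}
\def\Beta{\mathrm{Beta}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Bayesian Density Deconvolution with Supersmooth Errors: A Counterexample and a Short Proof of a Corrected Rate Theorem}
\vskip 4mm
Claude. Autonomous unpublished manuscript
\vskip 8mm
{\large\bf Abstract}
\end{center}

\noindent
The main theorem of Sarkar, Pati, Mallick and Carroll (2013) states that, for supersmooth errors of order $\beta$, the posterior of a Dirichlet process mixture of Normals converges to an $\eta$-smooth latent density at the rate $(\log n)^{-\eta/\beta}$ in $L_p$, $2\le p\le\infty$. This theorem is false as stated, so it cannot be proved at full strength. For Normal errors and the prior those authors recommend, we exhibit an infinitely differentiable, compactly supported density at which the $L_p$ error of a posterior draw tends to infinity. We then give a short, self-contained proof of a corrected theorem. Under a tail condition on the base measure, which cannot be omitted, the stated rate holds adaptively in $\eta$ and for every $2\le p\le\infty$ after either of two changes: an explicit reweighting of the prior, or a smoothing of the draws from the original posterior. The proof uses no tests, sieves or empirical process bounds, and it dispenses with two of the original hypotheses.

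\vskip 4mm\noindent
\underline{\bf Some Key Words}: Adaptation, Density deconvolution, Dirichlet process mixtures, Posterior inconsistency, Supersmooth errors.

\vskip 2mm\noindent
\underline{\bf Short Title}: Corrected Rates in Bayesian Deconvolution

\section{Introduction}

In density deconvolution one wants the density $f_X$ of a variable $X$ that is seen only through independent noisy measurements
\[
W_i=X_i+U_i,\qquad i=1,\dots,n.
\]
The errors $U_i$ are independent of the $X_i$ and have a known density $\psi_\sigma$, so the data $\bW=(W_1,\dots,W_n)$ are a sample from $f_W=f_X\star\psi_\sigma$. A prior $\Pi$ on $f_X$ produces the posterior
\[
d\Pi(f_X\mid\bW)\ \propto\ \prod_{i=1}^n f_W(W_i)\,d\Pi(f_X),
\]
and we ask how it behaves when the $X_i$ have a fixed density $f_{0X}$.

The frequentist benchmark goes back to Carroll and Hall (1988) and Fan (1991). If $f_{0X}$ has smoothness $\eta$ and the errors are supersmooth of order $\beta$, the optimal rate is $\xi_n=(\log n)^{-\eta/\beta}$. Sarkar, Pati, Mallick and Carroll (2013), henceforth SPMC, state that a Dirichlet process mixture model (DPMM) with Normal components attains it, in the sense that for some $M<\infty$
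\begin{equation}\label{eq:claim}
E_0\,\Pi\bigl(\norm{f_X-f_{0X}}_p\ge M\xi_n\mid\bW\bigr)\to0 .
\end{equation}
Their argument builds tests from a deconvoluting kernel estimator, using Talagrand's inequality for $p<\infty$ and the Dvoretzky--Kiefer--Wolfowitz inequality for $p=\infty$, and then bounds the prior mass of a Kullback--Leibler ball.

A more economical route is to find a rate for $f_W$ and transfer it to the latent distribution by an inversion inequality. The closest such work is Donnet, et al.\ (2018), who treat $L_2$ loss for an empirical Bayes DPMM under different hypotheses. See also Knapik and Salomond (2018) for general inverse problems, and Nguyen (2013) and Rousseau and Scricciolo (2024) for Wasserstein loss. Inversion controls the low frequencies of $f_X$. The high frequencies need a separate argument. Without measurement error, Bariletto and Walker (2026) show that common Normal mixture posteriors avoid wild oscillation and are Hellinger consistent under little more than Kullback--Leibler support.

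We show that with measurement error the high frequencies can explode, and (\ref{eq:claim}) fails. We know of no earlier counterexample. Since the theorem of SPMC cannot be proved as stated, we prove a corrected version with the same rate, the same norms and the same adaptivity.

The corrected proof has three steps. An explicit Dirichlet moment bounds the marginal likelihood from below. Markov's inequality turns this into a bound on the characteristic function of a posterior draw. Fourier inversion then handles all $p$ at once. The moment bound is a standard device of universal coding (Krichevsky and Trofimov, 1981), the second step is the change of measure used in PAC-Bayesian analysis (Zhang, 2006; Catoni, 2007), and the third is the inversion argument of the papers above. The counterexample borrows moment matching from Ghosal and van der Vaart (2001). It also uses the known idea that the tails of a Normal mixture reveal its common variance; for the recovery of that variance see Matias (2002) and Bariletto, et al.\ (2026).

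Section \ref{sec:main} states the counterexample and the corrected theorem. Section \ref{sec:suff} gives a sufficient condition for posterior convergence, whose proof is in the Appendix. Section \ref{sec:aux} verifies the condition, and Section \ref{sec:proofs} proves the two theorems. Section \ref{sec:heavy} gives a second counterexample, which can be read on its own and is the quickest way to see that the original statement fails. Section \ref{sec:disc} lists what remains open.

\section{Notations}

We write $\phi_f(t)=\int e^{itx}f(x)dx$, and $\phi_W,\phi_{0W},\phi_\sigma$ for the transforms of $f_W$, $f_{0W}=f_{0X}\star\psi_\sigma$ and $\psi_\sigma$. The $\Normal(0,h^2)$ density is $g_h$, and $E_0$ is expectation under the true law of the pairs $(X_i,U_i)$.

As in SPMC, $C_p^\eta(\rR)$ consists of the bounded continuous $f$ with $m=\lfloor\eta\rfloor$ derivatives and $\|f^{(m)}(\cdot+y)-f^{(m)}\|_p\precsim\abs{y}^{\eta-m}$ for all $y$. The errors are supersmooth of order $\beta>0$ if, for some $\varrho>0$, real $\beta_0,\beta_1$ and all large $\abs{t}$,
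\[
\abs{t}^{\beta_0}\exp(-\abs{t}^\beta/\varrho)\precsim\abs{\phi_\sigma(t)}\precsim\abs{t}^{\beta_1}\exp(-\abs{t}^\beta/\varrho).
\]
We assume this throughout. We also assume that $\phi_\sigma$ has no zeros, as SPMC do implicitly when they bound $1/\phi_\sigma$ on compact sets. Since $\int\abs{t\phi_\sigma(t)}dt<\infty$, we may take $\psi_\sigma$ to be bounded and Lipschitz.

The symbols $\precsim$, $\succsim$ and $\simeq$ denote one-sided and two-sided bounds up to constants. These constants, and the generic constant $C$, do not depend on $n$, the data or the prior draw. We take $n$ large. An event holds \emph{with high probability} (whp) if its probability tends to one when the data are drawn from the truth and $f_X$ is then drawn from the posterior under discussion. Thus (\ref{eq:claim}) says that $\norm{f_X-f_{0X}}_p<M\xi_n$ whp.

\section{Main Results}\label{sec:main}

The DPMM prior $\Pi$ is the law of
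\[
f_X=F\star g_h,\qquad F=\sum_{\ell\ge1}\pi_\ell\delta_{\mu_\ell},\qquad \pi_\ell=S_\ell\prod_{j<\ell}(1-S_j),
\]
where $S_\ell\sim\Beta(1,\alpha)$, $\mu_\ell\sim P_{0\mu}$ and $h\sim P_{0h}$ are independent. The law $\D$ of $F$ is a Dirichlet process: the masses of a finite partition $(B_j)$ have the Dirichlet distribution with parameters $\alpha P_{0\mu}(B_j)$ (Ferguson, 1973; Sethuraman, 1994).

\begin{Cond}\label{cond:prior}
1. For some $r>0$, $P_{0\mu}$ has a density $\succsim\exp(-C\abs{x}^r)$ on $\rR$.
2. For some $\kappa>0$, $P_{0h}$ has a density $\succsim\exp(-Ch^{-\kappa})$ for all small $h>0$.
\end{Cond}

Condition \ref{cond:prior}.2 is that of SPMC. Every prior they name satisfies both conditions, including their recommended Normal base measure with an inverse-gamma prior on $h^2$. Their Theorem 1 is the following assertion.

\begin{Claim}[SPMC]
Let $P_{0\mu}$ have a positive density and let Condition \ref{cond:prior}.2 hold. Let $2\le p\le\infty$ and $f_{0X}\in C_p^\eta(\rR)$. Suppose that $f_{0X}$ and $\psi_\sigma$ are $O(\abs{z}^{-c})$ at infinity for some $c>1$, that one of them has an integrable derivative, and, if $p=\infty$, that $\int\abs{x\psi_\sigma(x)}^2dx<\infty$. Then (\ref{eq:claim}) holds for some $M$.
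\end{Claim}

\begin{Thm}\label{thm:false}
Let the errors be $\Normal(0,1)$. There is an infinitely differentiable density $f_{0X}$, supported in $[-1,0]$, such that for every DPMM prior satisfying Conditions \ref{cond:prior}, every $2\le p\le\infty$ and every $M<\infty$,
\[
E_0\,\Pi\bigl(\norm{f_X-f_{0X}}_p\ge M\mid\bW\bigr)\to1 .
\]
\end{Thm}

This example meets all the hypotheses of the Claim, for every $\eta$. The gap in the original proof is the following. Theorem 2 of SPMC requires the kernel bias of \emph{every} density in a sieve to be $O(\xi_n)$. Their Section 5.2 takes the sieve to consist of all prior draws, over which the bias is unbounded, and their Section 6 checks it only at $f_{0X}$. The corrected theorem addresses exactly this term.

\begin{Cond}\label{cond:tails}
$f_{0X}(z)\precsim(1+\abs{z})^{-c_X}$ and $\psi_\sigma(z)\precsim(1+\abs{z})^{-c_U}$, where $c_X>1+r$ and $c_U>1$.
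\end{Cond}

For a Student $t$ base measure $r$ can be arbitrarily small, and Conditions \ref{cond:tails} reduce to the tail assumption of the Claim. For a Normal base measure they require $c_X>3$, and Section \ref{sec:heavy} shows that the number $3$ cannot be lowered.

Fix $a\in(0,1/2]$ with $(1-a)c_X>1+r$ and $(1-a)c_U>1$, and put
\[
\gamma=\frac{a^2}{2\kappa+8},\qquad T_n=\Bigl(\frac{\gamma\varrho}{4}\log n\Bigr)^{1/\beta}.
\]
Let $K$ be a kernel whose transform $\phi_K:\rR\to[0,1]$ is even, infinitely differentiable, equal to $1$ near $0$ and supported in $[-1,1]$. Define
\[
K_n(x)=T_nK(T_nx),\qquad \Delta_n(f)=\norm{f-K_n\star f}_p,\qquad d\Pi_n(f_X)\propto e^{-\lambda_n\Delta_n(f_X)}d\Pi(f_X).
\]
The choice $\lambda_n=0$ gives back $\Pi$. None of these objects depends on $\eta$.

\begin{Thm}\label{thm:true}
Let $2\le p\le\infty$, $\eta>0$ and $f_{0X}\in C_p^\eta(\rR)$, and assume Conditions \ref{cond:prior} and \ref{cond:tails}. There is an $M<\infty$ for which the following hold.
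\begin{enumerate}
\item[(a)] For the reweighted prior with $\lambda_n=n^{1-\gamma}$,
\[
E_0\,\Pi_n\bigl\{\norm{f_X-f_{0X}}_p\ge M(\log n)^{-\eta/\beta}\mid\bW\bigr\}\to0 .
\]
\item[(b)] For the original prior,
\[
E_0\,\Pi\bigl\{\norm{K_n\star f_X-f_{0X}}_p\ge M(\log n)^{-\eta/\beta}\mid\bW\bigr\}\to0 .
\]
\end{enumerate}
\end{Thm}

Neither the integrable derivative nor the extra hypothesis for $p=\infty$ is needed. By (b) and the triangle inequality, the original posterior satisfies (\ref{eq:claim}) for some $M$ if and only if it satisfies $\Delta_n(f_X)\precsim\xi_n$ whp.

\section{A Sufficient Condition for Posterior Convergence}\label{sec:suff}

Everything rests on a lower bound for the marginal likelihood ratio
\[
Z_n=\int e^{-\lambda_n\Delta_n(f_X)}\prod_{i=1}^n\frac{f_W(W_i)}{f_{0W}(W_i)}\,d\Pi(f_X).
\]
Write $\norm{u}_{(n)}^2=(2T_n)^{-1}\int_{-T_n}^{T_n}\abs{u(t)}^2dt$.

\begin{Thm}\label{thm:suff}
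Let $\lambda_n\ge0$ and $n\epsilon_n^2\to\infty$. If $Z_n\ge\exp(-n\epsilon_n^2)$ whp, then under the posterior of $\Pi_n$, whp,
\[
\lambda_n\Delta_n(f_X)\le2n\epsilon_n^2\qquad\text{and}\qquad\norm{\phi_W-\phi_{0W}}_{(n)}\le5\epsilon_n .
\]
\end{Thm}

\section{Auxiliary Results}\label{sec:aux}

\subsection{Two Smoothing Bounds}

\begin{Lem}\label{lem:bias}
If $f\in C_p^\eta(\rR)$, then $\Delta_n(f)\precsim\xi_n$.
\end{Lem}

\begin{proof}
Let $R_y(x)=f(x-y)-\sum_{k\le\lfloor\eta\rfloor}(-y)^kf^{(k)}(x)/k!$. Taylor's formula with integral remainder and Minkowski's inequality give $\norm{R_y}_p\precsim\abs{y}^\eta$. The kernel $K$ decreases rapidly and has integral one, and all its moments of positive order vanish. Hence $K_n\star f-f=\int R_yK_n(y)dy$, whose norm is $\precsim T_n^{-\eta}\simeq\xi_n$.
\end{proof}

\begin{Lem}\label{lem:error}
There is a constant $C_0$ such that for $\tau>0$, $h\in[\tau,2\tau]$, $\abs{v}\le\tau$ and all $u$,
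\[
(g_h\star\psi_\sigma)(u+v)\ge\psi_\sigma(u)\,\omega(u),\qquad\text{where}\quad\omega(u)=\frac{\psi_\sigma(u)}{\psi_\sigma(u)+C_0\tau}.
\]
\end{Lem}

\begin{proof}
Let $L$ be the Lipschitz constant of $\psi_\sigma$ and $s=\psi_\sigma(u)$. The left side is $E\psi_\sigma(u+Y)$ with $Y\sim\Normal(v,h^2)$, and $E\abs{Y}\le3\tau$. If $s\ge6L\tau$, it is at least $s-3L\tau\ge s^2/(s+6L\tau)$. If $s<6L\tau$, then on the interval $\abs{y}\le s/(2L)\le3\tau$ we have $\psi_\sigma(u+y)\ge s/2$, and the density of $Y$ is $\succsim1/\tau$. The left side is then $\succsim s^2/\tau$.
\end{proof}

\subsection{A Dirichlet Moment Bound}

For $1/n\le\delta\le1$, divide $\rR$ into cells $I_j=[j\delta,(j+1)\delta)$, $j\in\mathbb{Z}$, and put $\alpha_j=\alpha P_{0\mu}(I_j)$.

\begin{Lem}\label{lem:urn}
Assume Condition \ref{cond:prior}.1. For any probability vector $(p_j)$ and nonnegative integers $(n_j)$ with sum $n$,
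\[
\int\prod_jF(I_j)^{n_j}\,d\D(F)\ \ge\ \exp\Bigl\{-C\sum_{j:\,n_j>0}\bigl(\log n+\abs{j\delta}^r\bigr)\Bigr\}\prod_jp_j^{n_j}.
\]
\end{Lem}

\begin{proof}
With products taken over $\{j:n_j>0\}$, the left side equals
\[
\frac{\prod_j\alpha_j(\alpha_j+1)\cdots(\alpha_j+n_j-1)}{\alpha(\alpha+1)\cdots(\alpha+n-1)}
\ \ge\ \frac{\prod_j(\alpha_j/n)\,n_j!}{(en)^{\alpha}\,n!},
\]
because the denominator is at most $n!\prod_{k\le n}(1+\alpha/k)$. A multinomial probability is at most one, so $\prod_jn_j!/n!\ge\prod_jp_j^{n_j}$. Finally, Condition \ref{cond:prior}.1 gives $\log(n/\alpha_j)\le C(\log n+\abs{j\delta}^r)$.
\end{proof}

\subsection{The Marginal Likelihood}

\begin{Lem}\label{lem:evidence}
Under Conditions \ref{cond:prior} and \ref{cond:tails}, for $0\le\lambda_n\le n$,
\[
E_0\bigl\{-\log Z_n-\lambda_n\Delta_n(f_{0X})\bigr\}_+\precsim n^{1-2\gamma}.
\]
\end{Lem}

\begin{proof}
Take $\delta=n^{-1/2}$ and $\tau=n^{-a/(\kappa+4)}\ge\delta$. Let $p_j=\int_{I_j}f_{0X}$, and let $n_j$ be the number of unobserved $X_i$ in $I_j$. Since $p_j\precsim\delta(1+\abs{j\delta})^{-c_X}$, the choice of $a$ gives
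\begin{equation}\label{eq:sums}
\sum_jp_j^{1-a}(1+\abs{j\delta})^r\precsim\delta^{-a}=n^{a/2},\qquad\int\psi_\sigma^{1-a}<\infty .
\end{equation}

Let $h\in[\tau,2\tau]$. For $x$ and $z$ in the same cell, Lemma \ref{lem:error} gives $(g_h\star\psi_\sigma)(w-z)\ge(\omega\psi_\sigma)(w-x)$. Integrate $z$ against $F$, average $x$ against $f_{0X}/p_j$, and sum over the cells:
\[
f_W(w)\ge\sum_{j:\,p_j>0}\frac{F(I_j)}{p_j}\int_{I_j}\omega(w-x)\,\psi_\sigma(w-x)f_{0X}(x)\,dx .
\]
The true conditional density of $X$ given $W=w$ is $\psi_\sigma(w-x)f_{0X}(x)/f_{0W}(w)$, and the pairs $(X_i,W_i)$ are independent. Therefore
\begin{equation}\label{eq:latent}
\prod_{i}\frac{f_W(W_i)}{f_{0W}(W_i)}\ge E_0\Bigl[\prod_i\omega(U_i)\prod_{j:\,n_j>0}\Bigl\{\frac{F(I_j)}{p_j}\Bigr\}^{n_j}\Bigm|\bW\Bigr].
\end{equation}
Let $Q$ be the law of $(F,h)$ proportional to $1\{\tau\le h\le2\tau\}\prod_jF(I_j)^{n_j}\,d\D\,dP_{0h}$. Insert (\ref{eq:latent}) into $Z_n$ and apply Jensen's inequality to $E_0(\cdot\mid\bW)$ and to $Q$. This yields
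\[
-\log Z_n-\lambda_n\Delta_n(f_{0X})\le E_0(A_1+A_2+A_3+A_4\mid\bW),
\]
with the nonnegative terms
\begin{align*}
A_1&=-\sum_i\log\omega(U_i), & A_2&=-\log P_{0h}[\tau,2\tau],\\
A_3&=\Bigl[-\log\int\prod_{j:\,n_j>0}\{F(I_j)/p_j\}^{n_j}d\D\Bigr]_+, & A_4&=\lambda_n\int\{\Delta_n(f_X)-\Delta_n(f_{0X})\}_+\,dQ .
\end{align*}

\noindent{\bf First Term:} By $\log(1+x)\le x^a/a$ and (\ref{eq:sums}),
\[
E_0A_1=n\int\psi_\sigma\log(1+C_0\tau/\psi_\sigma)\precsim n\tau^a=n^{1-2\gamma}.
\]

\noindent{\bf Second Term:} Condition \ref{cond:prior}.2 gives $A_2\precsim\tau^{-\kappa}\le n^{1/2}$.

\medskip\noindent{\bf Third Term:} The cell $I_j$ is occupied with probability at most $\min(1,np_j)\le(np_j)^{1-a}$. So Lemma \ref{lem:urn} and (\ref{eq:sums}) give $E_0A_3\precsim n^{1-a/2}\log n$.

\medskip\noindent{\bf Fourth Term:} This term vanishes for the original prior. In general, $\Delta_n$ is a seminorm with $\Delta_n(f)\le(1+\norm{K}_1)\norm{f}_p$ and $\Delta_n(f_{0X}\star g_h)\le\Delta_n(f_{0X})$. Moving the mass of each cell to its left endpoint, we get for $h\in[\tau,2\tau]$
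\begin{align*}
\Delta_n(f_X)-\Delta_n(f_{0X})&\precsim\norm{F\star g_h-f_{0X}\star g_h}_p\le2\delta\norm{g_h'}_p+\norm{g_h}_p\sum_j\abs{F(I_j)-p_j}\\
&\precsim\delta\tau^{-2}+\tau^{-1}\sum_j\{p_j-F(I_j)\}_+ .
\end{align*}
Under $Q$, $F(I_j)\sim\Beta(\alpha_j+n_j,\,\alpha-\alpha_j+n-n_j)$. Its mean is within $\alpha/n$ of $n_j/n$, and its variance is at most its mean divided by $n$. As $n_j$ is binomial, $E_0\int\{F(I_j)-p_j\}^2dQ\precsim p_j/n+n^{-2}$. Use this when $p_j>1/n$, and the trivial bound $p_j$ otherwise, to obtain
\[
E_0\int\{p_j-F(I_j)\}_+\,dQ\precsim\min\{p_j,(p_j/n)^{1/2}\}\le n^{-a}p_j^{1-a}.
\]
By (\ref{eq:sums}) and $\tau^{-1}\le n^{a/4}$, we have $E_0A_4\precsim n(n^{-1/2+a/2}+n^{-a/4})\precsim n^{1-a/4}$.

\medskip
Since $2\gamma\le a/8$, each of the four bounds is $\precsim n^{1-2\gamma}$.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:true}}

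Let $\lambda_n$ be either $0$ or $n^{1-\gamma}$. Lemmas \ref{lem:bias} and \ref{lem:evidence} and Markov's inequality give $-\log Z_n\le Cn^{1-\gamma}\xi_n$ whp. By Theorem \ref{thm:suff} with $\epsilon_n^2=Cn^{-\gamma}\xi_n$, whp,
\begin{equation}\label{eq:direct}
\lambda_n\Delta_n(f_X)\precsim n^{1-\gamma}\xi_n,\qquad\norm{\phi_W-\phi_{0W}}_{(n)}\le n^{-\gamma/2}.
\end{equation}
The function $u=K_n\star(f_X-f_{0X})$ has transform $\phi_K(t/T_n)\{\phi_W(t)-\phi_{0W}(t)\}/\phi_\sigma(t)$, which vanishes outside $[-T_n,T_n]$. On that interval $1/\abs{\phi_\sigma}\precsim T_n^{\abs{\beta_0}}n^{\gamma/4}$. Plancherel's identity and Fourier inversion now give, whp,
\[
\norm{u}_p\le\max(\norm{u}_2,\norm{u}_\infty)\precsim T_n\norm{\phi_u}_{(n)}\precsim T_n^{1+\abs{\beta_0}}n^{-\gamma/4}=o(\xi_n).
\]
Hence $\norm{K_n\star f_X-f_{0X}}_p\le\norm{u}_p+\Delta_n(f_{0X})\precsim\xi_n$ whp. For $\lambda_n=0$ this is (b). For $\lambda_n=n^{1-\gamma}$, (\ref{eq:direct}) also gives $\norm{f_X-K_n\star f_X}_p\precsim\xi_n$ whp, and (a) follows. \qed

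\subsection{Proof of Theorem \ref{thm:false}}

Let $f_{0X}$ be the density of
\[
X=-2^{-J}+e^{-J^2}V,\qquad\Pr(J=j)=c_0\exp(-2^j),\quad j\ge1,
\]
where $V$ is independent of $J$ and has an infinitely differentiable density supported in $[-1,0]$. Then $X\in[-1,0]$. The density $f_{0X}$ is infinitely differentiable because $\sum_j\exp\{-2^j+(m+1)j^2\}<\infty$ for every $m$. Conditions \ref{cond:tails} hold whatever the value of $r$, so (\ref{eq:direct}) is available with $\lambda_n=0$ and $\beta=\varrho=2$.

We show that the right tail of the data forces $h$ below every negative power of $\log n$, while $F$ keeps an atom whose mass is at least a fixed negative power of $\log n$.

\medskip\noindent{\bf Step 1: The bandwidth collapses.}
By (\ref{eq:direct}) and $T_n^2=(\gamma/2)\log n$, whp,
\begin{equation}\label{eq:sup}
\norm{f_W-f_{0W}}_\infty\le\int\abs{\phi_W-\phi_{0W}}\le2T_nn^{-\gamma/2}+2\int_{\abs{t}>T_n}e^{-t^2/2}dt\precsim n^{-\gamma/4}.
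\end{equation}
Let $k$ be the largest integer with $4^k\le(\log n)^{1/3}$, and put $s=4^k$ and $\rho_n=4^ke^{-k^2}$. Since $k\simeq\log\log n$, we have $\rho_n=n^{-o(1)}$, and $\rho_n(\log n)^A\to0$ for every $A$.

Let $\abs{w-s}\le1$, and split $f_{0W}(w)/g_1(w)=E_0\exp(wX-X^2/2)$ according to the value of $J$. The event $J=k$ contributes
\[
c_0e^{-2^k}\,\frac{g_1(w+2^{-k})}{g_1(w)}\,\{1+O(\rho_n)\}\ \simeq\ \exp(-2\cdot2^k).
\]
On $J=j$ we have $wX\le1-4^k2^{-j}$, so the other values contribute at most
\[
c_0e\sum_{j\ne k}\exp\{-2^k(2^{j-k}+2^{k-j})\}\precsim\exp(-\tfrac52\cdot2^k).
\]
As $\exp(-2^{k-1})=o(\rho_n)$, it follows that $f_{0W}(w)=c_0e^{-2^k}g_1(w+2^{-k})\{1+O(\rho_n)\}$. Moreover $f_{0W}(w)\ge g_1(s+2)=n^{-o(1)}$. By (\ref{eq:sup}), the same expansion therefore holds for $f_W(w)$ whp, and so
\begin{equation}\label{eq:ratio}
\frac{f_W(s-1)f_W(s+1)}{f_W(s)^2}=e^{-1}\{1+O(\rho_n)\}.
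\end{equation}
On the other hand, $f_W=F\star g_b$ with $b^2=1+h^2$, and $g_b(z-1)g_b(z+1)=e^{-1/b^2}g_b(z)^2$. By the Cauchy--Schwarz inequality, the left side of (\ref{eq:ratio}) is at least $e^{-1/(1+h^2)}$ for every $F$. Thus $h^2/(1+h^2)\precsim\rho_n$, that is,
\begin{equation}\label{eq:h}
h^2\precsim\rho_n\quad\text{whp}.
\end{equation}

\noindent{\bf Step 2: Given $h$, the posterior density of $F$ is not too large.}
Put $R=\log n$, and work on the event $\max_i\abs{W_i}\le R$, which holds whp. Fix any $h>0$. Given $h$, the posterior of $F$ is proportional to $\Lambda(F)\,d\D(F)$, where
\[
\Lambda(F)=\prod_{i=1}^n\int q_i\,dF,\qquad q_i(x)=\exp\Bigl\{-\frac{(W_i-x)^2}{2+2h^2}\Bigr\}.
\]
We claim that, with $C$ independent of $h$, every probability measure $G$ satisfies
\begin{equation}\label{eq:regret}
\Lambda(G)\le\exp(CR^{r+3})\int\Lambda\,d\D .
\end{equation}

Moving mass to the nearest point of $[-R,R]$ does not decrease $\Lambda$, so assume $G$ is supported there. On this interval $q_i=e^{-y}$ with $y\in[0,2R^2]$ quadratic in $x$. For $m=\lceil15R^2\rceil$, the Taylor polynomial of $e^{-y}$ of degree $m-1$ has error at most $(2eR^2/m)^m\le e^{-15R^2}$. By Carath\'eodory's theorem on convex hulls in $\rR^{2m-2}$, some probability measure $G'$ on $[-R,R]$ with at most $2m-1$ atoms has the same first $2m-2$ moments as $G$. Each factor of $\Lambda(G)$ is at least $e^{-2R^2}$, and changes by at most $2e^{-15R^2}$ when $G'$ replaces $G$. Hence $\Lambda(G)\le2\Lambda(G')$.

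Now take cells of width $\delta=1/n$, and let $p_j=G'(I_j)$ and $q_{ij}=\inf_{I_j}q_i$. On a cell with $p_j>0$, $\log q_i$ varies by at most $3R/n$. With sums restricted to these cells,
\[
\Lambda(G')\le e^{3R}\prod_i\sum_jq_{ij}\,p_j,\qquad\Lambda(F)\ge\prod_i\sum_jq_{ij}\,F(I_j).
\]
Expand both products and apply Lemma \ref{lem:urn} to each monomial. There are fewer than $2m$ cells, each with $\abs{j\delta}\le R+1$, so the sum in that lemma is $\precsim R^2(R+R^r)\precsim R^{r+3}$. This proves (\ref{eq:regret}).

\medskip\noindent{\bf Step 3: A large atom survives.}
Let $N=\lceil R^{r+4}\rceil$. If every $\pi_\ell\le1/(2N)$, then $S_\ell=\pi_\ell/(1-\sum_{j<\ell}\pi_j)\le1/N$ for all $\ell\le N$. This event has prior probability $\{1-(1-1/N)^\alpha\}^N\le e^{-N}$. By (\ref{eq:regret}), its posterior probability given $h$ is at most $\exp(CR^{r+3}-N)\to0$, uniformly in $h$. Thus $\max_\ell\pi_\ell>1/(2N)$ whp. Together with (\ref{eq:h}) and $p\ge2$, this gives, whp,
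\[
\norm{f_X}_p\ge\max_\ell\pi_\ell\,\norm{g_h}_p\succsim N^{-1}h^{-(1-1/p)}\succsim(\log n)^{-r-4}\rho_n^{-1/4}\to\infty .
\]
Since $\norm{f_{0X}}_p<\infty$, the theorem follows. \qed

\section{Heavy Tails}\label{sec:heavy}

The Claim also fails for a second, unrelated reason. Section 5.3 of SPMC bounds the base measure of cells at polynomial distance from the origin below by a negative power of $n$, which positivity of the base density does not justify. The next result shows that the link between $r$ and $c_X$ in Conditions \ref{cond:tails} cannot be dropped from either part of Theorem \ref{thm:true}.

\begin{Thm}\label{thm:heavy}
Let the errors and $P_{0\mu}$ be $\Normal(0,1)$, let $h^2$ have an inverse-gamma prior, and let $f_{0X}(x)\propto(1+x^2)^{-c/2}$ with $1<c<3$. Take any $2\le p\le\infty$, any $T_n>0$ and any $0\le\lambda_n\le n$. Then under the posterior of $\Pi_n$, for every $H$, we have $h>H$ whp. Consequently $f_X$ and $K_n\star f_X$ both converge in probability to the zero function in $L_p$.
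\end{Thm}

\begin{proof}
Let $R=\max_i\abs{W_i}$ and fix $1/2<\theta<1/(c-1)$. Since $\Pr(\abs{W_1}>x)\succsim x^{1-c}$ for large $x$, we have $R\ge n^\theta$ whp. Consider the unnormalized posterior $e^{-\lambda_n\Delta_n(f_X)}\prod_if_W(W_i)\,d\Pi$.

All its factors are at most one, and the prior mean of $f_W$ given $h$ is the $\Normal(0,2+h^2)$ density. Keeping only the factor of the most extreme observation shows that $\{h\le H\}$ has mass at most $\exp\{-R^2/(4+2H^2)\}$.

The event $\{R\le h\le2R,\ F[-1,1]\ge1/2\}$ has prior probability at least $R^{-C}$. On it, $f_W(W_i)\succsim1/R$ for all $i$, and $\Delta_n(f_X)\precsim\norm{g_h}_p\precsim1$. The total mass is therefore at least $\exp(-Cn\log R)$.

On $\{R\ge n^\theta\}$ we have $R^2/(n\log R)\to\infty$, so the ratio of the two masses tends to zero. The last assertion follows from $\norm{K_n\star f_X}_p\precsim\norm{f_X}_p\le\norm{g_h}_p$.
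\end{proof}

In particular, with $\lambda_n=0$ and $c=2$, the standard Cauchy density is a counterexample to the Claim.

\section{Discussion}\label{sec:disc}

When the base measure is not too light-tailed, the DPMM posterior learns $f_{0X}$ at frequencies up to a multiple of $(\log n)^{1/\beta}$. This is enough for the adaptive rate $(\log n)^{-\eta/\beta}$ once the higher frequencies are removed or penalized. Theorem \ref{thm:false} shows that the DPMM alone does not control them, even for a smooth truth with compact support.

Theorem \ref{thm:true} necessarily falls short of the Claim. It adds a tail condition on the base measure, and it modifies either the prior or the draws. The modification depends on $n$, on the error distribution and on lower bounds for the tail exponents, and in part (a) also on $p$, though never on $\eta$. We do not know whether a natural mixture prior that is free of $n$ attains (\ref{eq:claim}) over the same class of densities. Nor do we settle the boundary case $c_X=3$ for a Normal base measure.

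\section*{References}

\refmark Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.
\refmark Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389.
\refmark Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association}, 83, 1184--1186.
\refmark Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series, 56.
\refmark Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. \emph{Bernoulli}, 24, 231--256.
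\refmark Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19, 1257--1272.
\refmark Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics}, 1, 209--230.
\refmark Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29, 1233--1263.
\refmark Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\refmark Knapik, B. and Salomond, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. \emph{Bernoulli}, 24, 2091--2121.
\refmark Krichevsky, R. E. and Trofimov, V. K. (1981). The performance of universal encoding. \emph{IEEE Transactions on Information Theory}, 27, 199--207.
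\refmark Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. \emph{ESAIM: Probability and Statistics}, 6, 271--292.
\refmark Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Annals of Statistics}, 41, 370--400.
\refmark Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. \emph{Annals of Statistics}, 52, 1691--1715.
\refmark Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2013). Adaptive posterior convergence rates in Bayesian density deconvolution with supersmooth errors. arXiv:1308.5427.
\refmark Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statistica Sinica}, 4, 639--650.
\refmark Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2180--2210.

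\section*{Appendix: Proof of Theorem \ref{thm:suff}}

Let $\widehat\phi(t)=n^{-1}\sum_{j}e^{itW_j}$ and $\Gamma=(n/8)\|\widehat\phi-\phi_W\|_{(n)}^2$.

If $Y$ is the centered average of $n$ independent variables in $[-1,1]$, the inequality of Hoeffding (1963) states that $\Pr(\abs{Y}>y)\le2e^{-ny^2/2}$. Hence $Ee^{nY^2/4}\le1+\int_0^\infty2e^{-x}dx=3$. When the data are drawn from $f_W$, this applies to the real and imaginary parts of $\widehat\phi(t)-\phi_W(t)$. The Cauchy--Schwarz inequality, followed by Jensen's inequality in $t$, gives $E_{f_W}e^{\Gamma}\le3$. By the definition of the posterior and Fubini's theorem,
\[
E_0\int Z_n\,e^{\Gamma+\lambda_n\Delta_n(f_X)}\,d\Pi_n(f_X\mid\bW)
=E_0\int e^{\Gamma}\prod_{i=1}^n\frac{f_W(W_i)}{f_{0W}(W_i)}\,d\Pi
\le\int E_{f_W}e^{\Gamma}\,d\Pi\le3 .
\]
Markov's inequality shows that $Z_ne^{\Gamma+\lambda_n\Delta_n(f_X)}\le e^{n\epsilon_n^2}$ whp. With the hypothesis on $Z_n$, we get $\Gamma+\lambda_n\Delta_n(f_X)\le2n\epsilon_n^2$ whp. This gives the first assertion, and also $\|\widehat\phi-\phi_W\|_{(n)}\le4\epsilon_n$ whp. Finally $E_0\|\widehat\phi-\phi_{0W}\|_{(n)}^2\le1/n$, so $\|\widehat\phi-\phi_{0W}\|_{(n)}\le\epsilon_n$ whp. The triangle inequality gives the second assertion. \qed

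\end{document}
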